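# SHARP ADAPTIVITY OF INFINITE ORDER CROSS-VALIDATED LOCAL POLYNOMIAL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local polynomial estimator needs a bandwidth and a degree, and Hall & Racine proposed choosing both by delete-one cross-validation. For very smooth regression functions they obtained squared error of order $n^{-1}\exp\{C(\log n)^{1/2}\}$ at deterministic values of these parameters. We analyse the estimator that cross-validation actually selects. For the normal kernel, its average squared error is within a factor $1+\eta$ of that of the best candidate, up to a remainder $O_p(n^{-1})$. This requires no assumption on the regression function, and the search covers a continuum of bandwidths, including $h=\infty$, and degrees up to about $n^{1/2}/\log n$. On Hall & Racine's class the squared error is consequently at most $\{\frac12+o_p(1)\}\sigma^2\log n/(n\log\log n)$, and under normal errors no estimator improves the constant. The same estimator is $\sqrt n$-consistent for polynomials and attains the usual optimal rate on every Hölder class. For compactly supported kernels the squared error results hold on a grid of bandwidths, and on the continuum with remainder $O_p\{n^{-1}(\log n)^{5/4}\}$.

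*Key words and phrases.* Model Selection, Oracle Inequality, Minimax Constant, Rates of Convergence.

## 1. Introduction

The accuracy of local polynomial regression depends on the degree $p$ as well as on the bandwidth $h$, and the best degree depends on a function that the analyst does not know. Hall & Racine (2015) therefore suggested minimising the cross-validation criterion over both parameters. Their Theorem 3.1 concerns functions whose derivatives grow at most geometrically. At suitable deterministic $(h,p)$ it gives squared error of order $n^{-1}\exp\{C(\log n)^{1/2}\}$ for compactly supported kernels, and a somewhat larger order for the normal kernel. Their Theorem 3.2 expands the criterion for compactly supported kernels, bounded errors and $h=O\{(\log n)^{-4}\}$. Neither theorem states a rate for the selected estimator. The $\sqrt n$ rate for polynomial regression functions is supported there by informal argument and simulation.

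General results on smoothing parameter choice do not fill these gaps. For a fixed degree and vanishing bandwidths, cross-validation was studied by Härdle & Marron (1985) and Xia & Li (2002). Li (1987) and Andrews (1991) treat discrete families of linear smoothers, but require $n$ times the smallest risk to diverge, which excludes the parametric case. Bounds for finite families tuned by criteria of Mallows type (Arlot & Bach 2009; Cauchois, Ali & Duchi 2021) have remainders that grow with the logarithm of the number of candidates. The closest result to ours is that of Kneip (1994), who obtained a remainder of order $n^{-1}$ for Mallows' criterion over a continuum of ordered smoothers; see also Bellec & Yang (2019). Ordered smoothers are symmetric and commute, whereas local polynomial smoothers generally have neither property.

The size of the remainder matters here. The minimax rate for such very smooth functions is known to be $\log n/(n\log\log n)$ (Ibragimov 2001; Zhu 2021), so even a remainder of $n^{-1}\log n$ would be too large. We prove an oracle inequality with remainder $O_p(n^{-1})$, and deduce that cross-validation attains both the exact minimax constant and the $\sqrt n$ rate. Section 2 defines the procedure, section 3 states the results, and section 4 concludes. Proofs are in the appendices.

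## 2. Methodology

2.1. **Model.** We observe pairs $(X_i,Y_i)$, $1\le i\le n$, with

$$Y_i=g(X_i)+\epsilon_i. \tag{2.1}$$

The design points are independent and have a common density $f$ supported on a compact interval, which we rescale to $\mathcal I=[0,1]$. Given $\mathcal X=\{X_1,\ldots,X_n\}$, the errors are independent with zero mean. They need not be identically distributed.

2.2. **Methodology for function estimation.** The kernel $K$ is either the normal kernel $\exp(-u^2/2)$, or $K_s(u)=(1-u^2)^s\,I(|u|\le1)$ for an integer $s\ge0$. The normalisation $K(0)=1$ does not affect the estimator. For $h\in(0,\infty]$ put $w_j(x)=K\{(X_j-x)/h\}$. Let $\mathcal P_p$ be the space of polynomials of degree at most $p$, and define

$$\hat q_x=\arg\min_{q\in\mathcal P_p}\sum_{j=1}^n w_j(x)\{Y_j-q(X_j)\}^2,\qquad \hat g(x)=\hat q_x(x). \tag{2.2}$$

When $h=\infty$ this is the global least squares polynomial. We measure accuracy by

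$$\mathrm{ASE}(h,p)=\frac1n\sum_{i=1}^n\{\hat g(X_i)-g(X_i)\}^2,\qquad \mathrm{ISE}(h,p)=\int_{\mathcal I}(\hat g-g)^2f .$$

2.3. **Cross-validation.** Write $\hat g_{-i}$ for the estimator computed without the $i$th pair, and let

$$\mathrm{CV}(h,p)=\frac1n\sum_{i=1}^n\{Y_i-\hat g_{-i}(X_i)\}^2 .$$

To describe the range of the search, put

$$m=p+1,\qquad a=\begin{cases}\min(1,h)&\text{if }K=K_s\\ \min(1,h\,m^{1/2})&\text{if }K\text{ is normal},\end{cases}\qquad \nu=\frac ma. \tag{2.3}$$

Here $a$ is the effective width of the window, and $\nu$ will turn out to be the order of the effective number of parameters. Note that $\nu\ge\max(m,h^{-1})$. Define

$$\mathcal S_n=\{(h,p):\ m\nu\le n/(\log n)^2\}. \tag{2.4}$$

For fixed $p$ this set contains every bandwidth from a constant multiple of $(\log n)^2/n$ to $\infty$. For $h\ge1$ it contains every degree with $p+1\le n^{1/2}/\log n$.

Given $\mathcal S\subseteq\mathcal S_n$, let $(\hat h,\hat p)\in\mathcal S$ be any measurable choice that minimises CV over $\mathcal S$ to within $n^{-1}$.

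## 3. Theoretical Properties

3.1. **Overview.** Bounding the inverse moment matrix by its smallest eigenvalue costs a factor that grows rapidly with $p$. We work instead with the weights of the smoother. Section 3.2 gives inequalities for those weights that hold for every design, and section 3.3 gives their sizes for our kernels. Sections 3.4 and 3.5 state the two theorems, and section 3.6 compares them with those of Hall & Racine.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $h$ or $p$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

3.2. **Smoother matrices.** Suppose that $\sum_jw_j(x)q(X_j)^2$ is positive definite on $\mathcal P_p$. Let $\varphi_x\in\mathcal P_p$ represent evaluation at $x$ in the corresponding inner product, and put $\ell_j(x)=w_j(x)\varphi_x(X_j)$. Then

$$\hat g(x)=\sum_j\ell_j(x)Y_j,\qquad \sum_j\ell_j(x)q(X_j)=q(x)\quad(q\in\mathcal P_p). \tag{3.1}$$

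Omitting terms with zero weight, we also have

$$\kappa(x)\equiv\varphi_x(x)=\sum_j\frac{\ell_j(x)^2}{w_j(x)}=\max_{0\ne q\in\mathcal P_p}\frac{q(x)^2}{\sum_jw_j(x)q(X_j)^2}. \tag{3.2}$$

If $v$ is any function and $q\in\mathcal P_p$ satisfies $q(x)=v(x)$, the Cauchy–Schwarz inequality gives

$$\Big\{\sum_j\ell_j(x)v(X_j)-v(x)\Big\}^2\le\kappa(x)\sum_jw_j(x)\{v(X_j)-q(X_j)\}^2. \tag{3.3}$$

Let an asterisk denote quantities computed with the same $p$ and a bandwidth $h^*\ge h$. Then $w_j\le w_j^*\le1$, and (3.1) gives $\sum_j\ell_j\varphi_x^*(X_j)=\kappa^*$. Hence

$$\sum_j(\ell_j-\ell_j^*)^2\le\sum_j\frac{(\ell_j-\ell_j^*)^2}{w_j^*}=\sum_j\frac{\ell_j^2}{w_j^*}-2\kappa^*+\kappa^*\le\kappa-\kappa^* .$$

Define the smoother matrix by $H_{ij}=\ell_j(X_i)$, and put $D=\operatorname{tr}H$. Since $H_{ii}=\kappa(X_i)$, summing over the design points yields

$$\|H\|_F^2\le D,\qquad \|H-H^*\|_F^2\le D-D^*. \tag{3.4}$$

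The first inequality is well known (Loader 1999; Zhang 2003). The second takes the place of Kneip's ordering when we treat the stochastic part of the estimator.

3.3. **Bounds for the particular kernels.** Our only condition on the design density is

$$0<\inf_{\mathcal I}f\le\sup_{\mathcal I}f<\infty. \tag{3.5}$$

In Appendix A we construct events $\mathcal E_n$, determined by $\mathcal X$, with $P(\mathcal E_n)\to1$. On $\mathcal E_n$, for all large $n$ and all $(h,p)\in\mathcal S_n$, the estimator is well defined on $\mathcal I$ and

$$n\,\kappa(x)\le C\nu\min\big[m,\{x(1-x)\}^{-1/2}\big]\quad(x\in\mathcal I), \tag{3.6}$$

$$D\le C\nu,\qquad \max_iH_{ii}\le C(\log n)^{-2}, \tag{3.7}$$

$$\text{at least }c\nu\text{ singular values of }H\text{ are greater than or equal to }\tfrac12. \tag{3.8}$$

Together with (3.4), these show that $D$ and $\|H\|_F^2$ are both of exact order $\nu$.

3.4. **Properties of average squared error and integrated squared error.** We assume that, for positive constants $\sigma_0$, $\sigma$ and $B_0$,

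$$\sigma_0^2\le E(\epsilon_i^2\mid\mathcal X)\le\sigma^2,\qquad E(\epsilon_i^{12}\mid\mathcal X)\le B_0. \tag{3.9}$$

We also assume one of the following, where $B>0$ is any fixed constant:

$$\begin{aligned}&\text{(a) }K\text{ is normal and }\mathcal S=\mathcal S_n;\\&\text{(b) }K=K_s\text{ and }\mathcal S=\{(h,p)\in\mathcal S_n: Bh^{-3}\in\{0,1,2,\ldots\}\};\\&\text{(c) }K=K_s,\ \mathcal S=\mathcal S_n\text{ and }E\{\exp(\epsilon_i^2/B)\mid\mathcal X\}\le2.\end{aligned} \tag{3.10}$$

For $B_1,B_2>0$ and $0\le\beta<1$, let $\mathcal G$ be the class of functions satisfying

$$\sup_{\mathcal I}|g^{(j)}|\le B_1B_2^j\,(j!)^\beta\quad\text{for all }j\ge0, \tag{3.11}$$

and put

$$k_n=\frac{\log n}{2(1-\beta)\log\log n},\qquad d_n=\frac{\sigma^2k_n}{n}. \tag{3.12}$$

The case $\beta=0$ is Hall & Racine's condition (3.15). Contrary to their Appendix A, that case excludes $\exp(x^2)$, whose derivative of order $2j$ at zero is $(2j)!/j!$. Our larger scale does cover such functions. Cauchy's estimate on circles of radius $j^{1/k}$ shows that the exponential of a polynomial of degree $k\ge1$ satisfies (3.11) with $\beta=1-1/k$.

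**Theorem 3.1.** *Assume (3.5), (3.9) and (3.10), and let $\hat g$, ASE and ISE be evaluated at $(\hat h,\hat p)$.*

*(i) In cases (a) and (b), for each $\eta>0$,*

$$\sup_{g\in\mathcal G}P\{\max(\mathrm{ASE},\mathrm{ISE})>(1+\eta)\,d_n\}\to0. \tag{3.13}$$

*In case (c), ASE and ISE are $O_p\{n^{-1}(\log n)^{5/4}\}$. In case (a), also $\sup_{\mathcal I}|\hat g-g|=O_p\{n^{-1/2}(\log n)^{5/2}\}$. These orders are uniform in $g\in\mathcal G$.*

*(ii) The bound (3.13) is sharp. If the errors are $N(0,\sigma^2)$ and independent of $\mathcal X$, then for every sequence of estimators and each $\eta\in(0,1)$, the supremum over $g\in\mathcal G$ of the probability that its ASE exceeds $(1-\eta)d_n$ tends to 1. The same is true of its ISE.*

*(iii) Let $g$ be a fixed polynomial of degree $p_0$. In cases (a) and (b), ASE and ISE are $O_p(n^{-1})$, and $\hat p+\hat h^{-1}=O_p(1)$. In case (a), also $P(\hat p\ge p_0)\to1$ and $\sup_{\mathcal I}|\hat g-g|=O_p(n^{-1/2})$.*

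*(iv) If $g$ is Hölder of order $\alpha$, for any $\alpha>0$, then in all three cases $\mathrm{ASE}=O_p(n^{-2\alpha/(2\alpha+1)})$.*

The estimator is the same in parts (i), (iii) and (iv). It uses no knowledge of $\sigma$, $B_1$, $B_2$, $\beta$, $p_0$ or $\alpha$.

3.5. **Properties of cross-validation.** The upper bounds above follow from the next result, in which $g$ is an arbitrary measurable function. It may be unbounded and may depend on $n$. Put $r_n=1$ in cases (a) and (b), and $r_n=(\log n)^{5/4}$ in case (c).

**Theorem 3.2.** *Assume (3.5), (3.9) and (3.10), and let $\eta>0$. There are random variables $Z_n=O_p(1)$ such that, with probability tending to 1, for all $(h,p)\in\mathcal S$ simultaneously,*

$$\Big|\mathrm{CV}(h,p)-\mathrm{ASE}(h,p)-\frac1n\sum_{i=1}^n\epsilon_i^2\Big|\le\eta\,\mathrm{ASE}(h,p)+\frac{Z_nr_n}{n}, \tag{3.14}$$

$$\nu\le Cn\,\mathrm{ASE}(h,p)+Z_nr_n. \tag{3.15}$$

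*Consequently,*

$$\mathrm{ASE}(\hat h,\hat p)\le(1+\eta)\inf_{(h,p)\in\mathcal S}\mathrm{ASE}(h,p)+O_p(r_n/n). \tag{3.16}$$

*The constant $C$ and all the probability bounds are uniform in $g$.*

In particular, $\mathrm{ASE}(\hat h,\hat p)/\inf_{\mathcal S}\mathrm{ASE}\to1$ in probability whenever $(n/r_n)\inf_{\mathcal S}\mathrm{ASE}\to\infty$ in probability.

The remainder in (3.14) cannot be $o_p(n^{-1})$. To see this, take $g=0$, $(h,p)=(\infty,0)$ and $N(0,\sigma^2)$ errors. After multiplication by $n$, ASE and the expression inside the modulus converge jointly in distribution to $\sigma^2N^2$ and $2\sigma^2(1-N^2)$, where $N$ is standard normal.

3.6. **Relationship to the results of Hall & Racine.** Theorem 3.1 replaces their factors $\exp\{C(\log n)^{1/2}\}$ and $\exp[\{1+o(1)\}(\log n\log\log n)^{1/2}]$ by the optimal factor $\sigma^2k_n$, and does so for the data-driven pair. It also allows a larger class of functions and requires no smoothness of $f$.

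The twelve moments in (3.9) are needed only for selection. Let $m_n$ be the least positive integer with

$$B_1B_2^{m_n}(m_n!)^{\beta-1}\le n^{-1/2}, \tag{3.17}$$

so that $m_n\sim k_n$ by Stirling's formula. Take $p=m_n-1$ and any deterministic $h$ bounded away from zero. By Taylor's theorem, (3.2) and (3.3), the conditional mean squared error at $x$ is at most $(1+\sigma^2)\kappa(x)$ for $g\in\mathcal G$. By (3.6) and (3.7), bounded variances therefore suffice for ASE, ISE and the squared error at each interior point to be $O_p(d_n)$.

Their Theorem 3.2 concerns a set $\mathcal S_0$ which lies inside $\mathcal S_n$ for large $n$, and their bounded errors are covered by case (c). Since $\nu\ge c(\log n)^4$ on $\mathcal S_0$, (3.15) shows that, with probability tending to 1, every pair in $\mathcal S_0$ has ASE at least $c(\log n)^4/n$. Enlarging the search is thus necessary for both the minimax rate and the $\sqrt n$ rate.

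3.7. **Proofs of Theorems 3.1 and 3.2.** Theorem 3.2 is proved in Appendix B, and Theorem 3.1 is deduced from it in Appendix C. The main difficulty is the product of the errors with the bias, which (3.4) controls only in terms of the size of $g$. For the normal kernel we show that, as $h$ varies, the *direction* of the bias vector follows a path whose length is bounded by a power of $\nu$, whatever the values of $n$ and $g$.

Three standard devices are borrowed. We express the length of a path as an expected number of zeros, as in Edelman & Kostlan (1995). We bound $\kappa$ by replacing the weight with a polynomial, following Freud (see Nevai 1986). The lower bound in Theorem 3.1(ii) uses the normal prior argument of Pinsker (1980).

## 4. Concluding Remarks

With the normal kernel, which Hall & Racine used in their simulations, searching over both degree and bandwidth costs only a factor $1+\eta$ and a term of parametric size. After rescaling, their polynomial example falls under Theorem 3.1(iii). Their sine and bump examples fall under Theorem 3.1(i), with $\beta=0$ and $\beta=\frac12$ respectively. This agrees with the nearly parametric rates that they observed.

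Our bounds, like theirs, hold in probability. We do not know whether the factor $(\log n)^{5/4}$ can be removed when a compactly supported kernel is used with a continuum of bandwidths.

## Appendix A. Proof of (3.6)–(3.8)

**Step 1: Classical inequalities.** Let $q$ be a polynomial of degree less than $k$, and let $J=[u_1,u_2]$ have length $|J|$. Then

$$q(x)^2\le C\min\Big[\frac{k^2}{|J|},\frac{k}{\{(x-u_1)(u_2-x)\}^{1/2}}\Big]\int_Jq^2\quad(x\in J), \tag{A.1}$$

$$\|q'\|\le Ck^2|J|^{-1}\|q\|\quad\text{in both }L^2(J)\text{ and }L^\infty(J), \tag{A.2}$$

$$|q(z)|\le\exp(2ky^{1/2})\sup_J|q|\quad\text{if }z\in\mathbb C\text{ and }\operatorname{dist}(z,J)\le y|J|. \tag{A.3}$$

To obtain (A.1), expand $q$ in Legendre polynomials and use $|P_j|\le1$ and $(1-u^2)^{1/2}P_j(u)^2\le2/(\pi j)$ (Szegő 1975, Theorem 7.3.3). Inequality (A.2) is Markov's; for the $L^2$ version see Hille, Szegő & Tamarkin (1937). Inequality (A.3) is Bernstein's bound for polynomials on ellipses (DeVore & Lorentz 1993, Chapter 4), combined with $1+2y\le\cosh(2y^{1/2})$. It allows complex coefficients.

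**Step 2: The event $\mathcal E_n$.** Put $\delta=(\log n)^{3/2}/n$. Let $\mathcal E_n$ be the event that, for every interval $J\subseteq\mathcal I$ with $|J|\ge\delta$,

$$\Big|\#\{i:X_i\in J\}-n\int_Jf\Big|\le(\log n)^{-1/8}\,n\int_Jf .$$

For one such interval, and half this tolerance, Bernstein's exponential inequality bounds the failure probability by $2\exp\{-c(\log n)^{5/4}\}$. The same holds for lengths at least $\delta/2$. Apply this to intervals whose endpoints are multiples of $1/n$, and approximate other intervals from inside and outside. It follows that $P(\mathcal E_n)\to1$. From now on $n$ is large and $\mathcal E_n$ holds.

If $|J|\ge\delta$, divide $J$ into intervals of length between $\delta$ and $2\delta$. For smooth $v$, the oscillation of $v^2$ on each is at most the integral of $2|vv'|$ over it. Hence

$$\Big|\frac1n\sum_{X_i\in J}v(X_i)^2-\int_Jv^2f\Big|\le C(\log n)^{-1/8}\int_Jv^2+C\delta\int_J|vv'| .$$

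Therefore, uniformly over $v$ with $\|v'\|\le Cn(\log n)^{-2}\|v\|$ in $L^2(J)$,

$$\frac1n\sum_{X_i\in J}v(X_i)^2=\{1+o(1)\}\int_Jv^2f. \tag{A.4}$$

By (2.4) and (A.2), this applies to polynomials of degree less than $3m$ when $|J|\ge a/2$. It also applies, with $J=\mathcal I$, to linear combinations of $\cos(\pi lu)$ for $1\le l\le\nu$.

**Step 3: Proof of (3.6) and (3.7).** Let $J=[x-a/2,x+a/2]\cap\mathcal I$ and $\chi(u)=\{1-(u-x)^2/(4a^2)\}^m$. On $J$ we have $K\{(u-x)/h\}\ge c\chi(u)^2$. For $K_s$ this holds because the left side is at least $(3/4)^s$. For the normal kernel it follows from $a^2\le mh^2$ and $e^{-y}\ge1-y$.

If $q\in\mathcal P_p$ then $q\chi$ has degree less than $3m$, so (A.4) gives

$$\sum_jw_j(x)q(X_j)^2\ge cn\int_J(q\chi)^2 .$$

This proves positive definiteness. Moreover $\chi(x)=1$, and the endpoints of $J$ satisfy $(x-u_1)(u_2-x)\ge a^2x(1-x)/4$. Thus (3.6) follows from (A.1) and (3.2).

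Define $\omega_i=n^{-1}\min[\delta^{-1/2},\{X_i(1-X_i)\}^{-1/2}]$. Since $m\le\delta^{-1/2}$, (3.6) gives the first inequality in

$$H_{ii}\le C\nu\,\omega_i,\qquad \sum_i\omega_i\le C. \tag{A.5}$$

The second follows by counting design points in consecutive intervals of length $\delta$. Hence $D\le C\nu$. Finally $H_{ii}\le Cm\nu/n\le C(\log n)^{-2}$, which completes (3.7).

**Step 4: Proof of (3.8).** Let $\theta\in(0,1)$ be a constant chosen below. The matrix $H$ fixes the $m$-dimensional space of vectors of polynomial values. If $a\ge\theta$ then $m\ge\theta\nu$, and (3.8) follows.

Suppose that $a<\theta$, and put $k=\lfloor\theta\nu\rfloor\ge\theta\nu/2$. Let $\Phi$ be the $n\times k$ matrix with entries $(2/n)^{1/2}\cos(\pi lX_i)$, and write $f_0=\inf_{\mathcal I}f$. By (A.4), $\|\Phi y\|^2\ge f_0\|y\|^2/2$ for all $y\in\mathbb R^k$.

Put $z_j=|X_j-x|/a$. For $l\le k$, the Taylor polynomial of degree $p$ of $\cos(\pi lu)$ about $x$ has error at $X_j$ at most

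$$(\pi kaz_j)^m/m!\le(e\pi\theta z_j)^m.$$

Since $a<1$, either $w_j(x)\le I(z_j\le1)$ or $w_j(x)=\exp(-mz_j^2/2)$. In both cases $w_j(x)z_j^{2m}\le2^m\exp(-z_j^2/4)$, and on $\mathcal E_n$ we have $\sum_j\exp(-z_j^2/4)\le Cna$. By (3.3) and (3.7),

$$\|(I-H)\Phi\|_F^2\le Ck\,Da\,(2e^2\pi^2\theta^2)^m\le Ck\,m\,(2e^2\pi^2\theta^2)^m .$$

Choose $\theta$ so that the right side is at most $kf_0/16$ for all $m\ge1$. At least $k/2$ of the squared singular values of $(I-H)\Phi$ are then at most $f_0/8$. For $y$ in the corresponding subspace, $\|(I-H)\Phi y\|\le\|\Phi y\|/2$. Thus $\|Hv\|\ge\|v\|/2$ on a subspace of dimension at least $k/2$, which proves (3.8).

## Appendix B. Proof of Theorem 3.2

We condition on a design in $\mathcal E_n$. Write $G=(g(X_1),\ldots,g(X_n))^\top$, and define

$$b=G-HG,\qquad \Delta=G-HY=b-H\epsilon,\qquad U=\|\Delta\|^2+\nu .$$

Then $\|\Delta\|^2=n\,\mathrm{ASE}$ and $U\ge1$. For a square matrix $A$, let $A^\circ$ denote $A$ with its diagonal set to zero. No constant in this appendix depends on $g$.

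**Step 1: Expansion of the criterion.** The result is (B.1). Since $H_{ii}<1$, the deletion formula for weighted least squares gives

$$n\,\mathrm{CV}=\sum_i\frac{(\epsilon_i+\Delta_i)^2}{(1-H_{ii})^2}.$$

Substituting $(1-H_{ii})^{-2}=1+2H_{ii}+O(H_{ii}^2)$, we obtain

$$\begin{aligned}n\,\mathrm{CV}-\|\epsilon\|^2-\|\Delta\|^2={}&2\epsilon^\top b-2\epsilon^\top H^\circ\epsilon+4\sum_iH_{ii}\epsilon_i\Delta_i\\&+2\sum_iH_{ii}\Delta_i^2+O\Big\{\sum_iH_{ii}^2(\epsilon_i^2+\Delta_i^2)\Big\}.\end{aligned}$$

The variable $\sum_i\omega_i\epsilon_i^2$ has bounded mean and variance at most $C\max_i\omega_i\to0$. By (A.5), with probability tending to 1 we therefore have $\sum_iH_{ii}\epsilon_i^2\le C\nu$ for all pairs. On that event, (3.7) and the Cauchy–Schwarz inequality give

$$\big|n\,\mathrm{CV}-\|\epsilon\|^2-\|\Delta\|^2\big|\le2|\epsilon^\top b|+2|\epsilon^\top H^\circ\epsilon|+CU/\log n. \tag{B.1}$$

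**Step 2: Levels and cells.** For $T=1,2,4,\ldots$, let $\mathcal S(T)$ be the set of pairs in $\mathcal S$ with $T/2<\nu\le T$. On this set $m\le T$ and $D\le CT$.

Divide $\mathcal S(T)$ into at most $CT^2$ cells according to the values of $p$ and $\lfloor D\rfloor$. By (3.4), $D$ is monotone in $h$, so each cell consists of consecutive candidate bandwidths. Fix one pair in each cell and call its smoother matrix $H_0$. Then $\|H-H_0\|_F\le1$ throughout the cell.

Write the singular value decomposition as $H_0=\sum_l s_lu_lv_l^\top$, and put

$$Q=\sum_{s_l\ge1/2}s_l^{-1}v_lu_l^\top,\qquad \Pi=QH_0 .$$

Then $\|Q\|\le2$, $\Pi$ is an orthogonal projection, and $\Pi Q=Q$. By (3.4), (3.7) and (3.8), the rank of $\Pi$ lies between $cT$ and $CT$. For every pair in the cell,

$$4\|b-H_0\epsilon\|^2\ge\|Qb-\Pi\epsilon\|^2\ge\|\Pi\epsilon\|^2-2\epsilon^\top Qb. \tag{B.2}$$

**Step 3: Length of the path of the bias direction.** Where $b\ne0$, put $\bar b=b/\|b\|$. For fixed $p$, let $\Lambda_p(T)$ be the supremum of $\sum_l\|\bar b(h_{l+1})-\bar b(h_l)\|$ over finite increasing sequences with $(h_l,p)\in\mathcal S(T)$ and $b(h_l)\ne0$. Put $\Lambda(T)=\sum_p\Lambda_p(T)$. We prove that

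$$\Lambda(T)\le\begin{cases}CT^4\{\log(2T)\}^2&\text{in cases (a) and (b)}\\ Cn^5&\text{in case (c).}\end{cases} \tag{B.3}$$

In case (b), $\mathcal S(T)$ has at most $CT^4$ elements, and there is nothing more to show.

For the other cases, let $\xi$ be a standard normal vector in $\mathbb R^n$. If unit vectors $v$ and $v^*$ make an angle $\vartheta$, then $\xi^\top v$ and $\xi^\top v^*$ have opposite signs with probability $\vartheta/\pi\ge\|v-v^*\|/\pi$. Hence

$$\Lambda_p(T)\le\pi\,E_\xi\{\text{number of sign changes of }h\mapsto\xi^\top b(h)\text{ on }\mathcal S(T)\}. \tag{B.4}$$

Let $V$ be an $n\times m$ matrix whose columns are an orthonormal basis for the vectors of values of polynomials in $\mathcal P_p$. Write $V_i^\top$ for its $i$th row, so that $\sum_i\|V_i\|^2=m$. With $W_i=\operatorname{diag}\{w_j(X_i)\}_j$ and $M_i=V^\top W_iV$,

$$b_i=G_i-V_i^\top M_i^{-1}V^\top W_iG. \tag{B.5}$$

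*Case (c).* The points $|X_i-X_j|^{-2}$ divide the range of $h^{-2}$ into at most $n^2$ intervals. On each, every weight is a polynomial in $h^{-2}$ of degree at most $s$. By (B.5), $\xi^\top b\,\prod_i\det M_i$ is then a polynomial of degree at most $nsm$, and the determinants are positive. There are thus at most $n^2(nsm+1)$ sign changes. Summing (B.4) over $p$ gives (B.3).

*Case (a).* Removing from $G$ its projection on the columns of $V$ does not change $b$. If nothing remains then $b\equiv0$. Otherwise rescaling does not change $\bar b$, so we may assume that $V^\top G=0$ and $\|G\|=1$.

Use the parameter $t=1/(2h^2)$. Since $\nu\ge m^{1/2}/h$, it suffices to consider $0\le t\le\tau$, where $\tau=T^2/m\ge1$. The weights $\exp\{-t(X_i-X_j)^2\}$ are entire in $t$, and $\|W_i\|$ and $\|M_i\|$ are at most $e^{|t|}$.

In the strip $|\operatorname{Im}t|\le1$, each weight has real part at least $e^{-|t|}\cos1\ge e^{-|t|}/2$. Hence $\operatorname{Re}(\bar y^\top M_iy)\ge e^{-|t|}\|y\|^2/2$ for complex $y$, and $\|M_i^{-1}\|\le2e^{|t|}$. By (B.5), $b(t)$ is holomorphic in the strip and satisfies

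$$\|b(t)\|\le1+2m^{1/2}e^{2|t|}. \tag{B.6}$$

We next show that $b$ cannot be very small throughout a disc. Define

$$\psi(t)=\sum_iG_i\,b_i(t)\det M_i(t).$$

By (B.5) and Cramer's rule, $\psi$ extends to an entire function. At $t=0$ we have $M_i=I$ and $b=G$, so $\psi(0)=1$. Since $|\det M_i|\le e^{m|t|}$ and $\|\operatorname{adj}M_i\|\le e^{(m-1)|t|}$,

$$|\psi(t)|\le(1+m^{1/2})e^{m|t|}\ \text{ on }\mathbb C,\qquad |\psi(t)|\le e^{m|t|}\|b(t)\|\ \text{ in the strip}. \tag{B.7}$$

Fix $t_0\in[0,\tau]$, and let $\mu(r)=\log\max_{|t-t_0|\le r}|\psi(t)|$. Then $\mu(\tau)\ge0$, because this disc contains the origin, and $\mu(e\tau)\le CT^2$ by (B.7). By Hadamard's three circles theorem $\mu$ is convex in $\log r$, so

$$\mu(\tfrac18)\ge\mu(\tau)-\{\mu(e\tau)-\mu(\tau)\}\log(8\tau)\ge-CT^2\log(2T).$$

By the second part of (B.7), there is a complex $z_0$ with $|z_0-t_0|\le\frac18$ and

$$\log\|b(z_0)\|\ge-CT^2\log(2T). \tag{B.8}$$

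The disc $|t-z_0|\le\frac34$ lies in the strip, and the disc $|t-z_0|\le\frac14$ contains $[t_0-\frac18,t_0+\frac18]$. Let $N_0$ be the number of zeros of $\xi^\top b(t)$ in this interval. Jensen's formula gives, almost surely,

$$N_0\log3\le\frac1{2\pi}\int_0^{2\pi}\log\big|\xi^\top b(z_0+\tfrac34e^{i\vartheta})\big|\,d\vartheta-\log|\xi^\top b(z_0)| .$$

For any nonzero complex vector $v$,

$$\log\|v\|-C\le E_\xi\log|\xi^\top v|\le\log\|v\| .$$

The upper bound follows from concavity of the logarithm. The lower bound holds because either $\operatorname{Re}v$ or $\operatorname{Im}v$ has norm at least $2^{-1/2}\|v\|$.

Thus (B.6) and (B.8) imply $E_\xi N_0\le CT^2\log(2T)$. Cover $[0,\tau]$ by at most $C\tau$ such intervals and apply (B.4), to obtain $\Lambda_p(T)\le Cm^{-1}T^4\log(2T)$. Summing over $m\le T$ proves (B.3).

**Step 4: Maximal inequalities.** The bounds are collected at (B.11). Let $\|\cdot\|_r$ denote the conditional $L^r$ norm, applied to the Euclidean length in the case of a random vector.

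For martingale differences $\zeta_i$ and $r\ge2$, Burkholder's and Minkowski's inequalities give $\|\sum\zeta_i\|_r^2\le C_r\sum\|\zeta_i\|_r^2$. Hence, under (3.9), for any nonrandom vector $v$ and matrix $A$,

$$\begin{gathered}\|v^\top\epsilon\|_{12}\le C\|v\|,\qquad \|A\epsilon\|_{12}+\|\epsilon^\top A^\circ\epsilon\|_{12}\le C\|A\|_F,\\ \|\epsilon^\top A\epsilon-E(\epsilon^\top A\epsilon\mid\mathcal X)\|_6\le C\|A\|_F.\end{gathered} \tag{B.9}$$

For the off-diagonal form, take $\zeta_i=\epsilon_i\sum_{j<i}(A_{ij}+A_{ji})\epsilon_j$, whose two factors are independent. For the last bound, add the centred diagonal terms.

We also use the following chaining bound. Let $\Psi(A)$ be a random scalar or vector, linear in $A$, with $\|\Psi(A)\|_r\le L\|A\|_F$. Let $\mathcal A$ lie in the ball of radius $u_0$ about zero, and suppose that it can be covered by $N(u)$ balls of radius $u$. Then, for an absolute constant $C$,

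$$\Big\|\sup_{A\in\mathcal A}\|\Psi(A)\|\Big\|_r\le CL\int_0^{u_0}N(u)^{1/r}\,du. \tag{B.10}$$

This follows by telescoping along nets of radii $2^{-j}u_0$, since the $L^r$ norm of a maximum of $N$ variables is at most $N^{1/r}$ times the largest individual norm (van der Vaart & Wellner 1996, section 2.2).

We apply these bounds to four families, taking suprema over $\mathcal S(T)$.

1. By (3.4), the matrices $H$ have $u_0=CT^{1/2}$ and $N(u)\le T(1+CT/u^2)$. So $\sup(\|H\epsilon\|+|\epsilon^\top H^\circ\epsilon|)$ has $L^{12}$ norm at most $CT^{7/12}$.

2. The matrices $H-H_0$ have $u_0=1$ and $N(u)\le CT^2(1+u^{-2})$. So $\sup\|(H-H_0)\epsilon\|$ has $L^{12}$ norm at most $CT^{1/6}$.

3. There are at most $CT^2$ projections $\Pi$, each with $\|\Pi\|_F\le CT^{1/2}$. So the largest deviation of $\|\Pi\epsilon\|^2$ from its mean has $L^6$ norm at most $CT^{5/6}$. Each mean is at least $\sigma_0^2\operatorname{rank}\Pi\ge cT$.

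4. A path of length $\Lambda$ can be covered by $1+\Lambda/u$ balls of radius $u$, and $Q$ is constant on each cell. The vectors $\bar b$ and $Q\bar b$ therefore have $u_0=2$ and $N(u)\le C\{T^2+\Lambda(T)/u\}$. In cases (a) and (b), (B.3) shows that $\sup(|\epsilon^\top\bar b|+|\epsilon^\top Q\bar b|)$ has $L^{12}$ norm at most $CT^{1/3}\{\log(2T)\}^{1/6}$.

In case (c) we treat the fourth family over all of $\mathcal S$ at once, for which $N(u)\le Cn^6/u$. The errors are sub-Gaussian, so $\|v^\top\epsilon\|_r\le Cr^{1/2}\|v\|$. Taking $r=\log n$ in (B.10) gives the bound $C(\log n)^{1/2}$.

Put $\rho=1$ in cases (a) and (b), and $\rho=(\log n)^{1/2}$ in case (c), so that $r_n=\rho^{5/2}$. Divide the four suprema by $T^{0.6}$, $T^{0.35}$, $T^{0.9}$ and $T^{0.35}$ respectively, and sum over dyadic $T$. In case (c), divide the single fourth supremum by $\rho$ instead. The resulting $L^6$ norms have a bounded sum. Hence there is a random variable $Z\ge1$, with $\|Z\|_6\le C$, such that for all pairs in $\mathcal S$,

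$$\begin{aligned}\|H\epsilon\|+|\epsilon^\top H^\circ\epsilon|&\le Z\nu^{0.6},&\qquad \|(H-H_0)\epsilon\|&\le Z\nu^{0.35},\\ \|\Pi\epsilon\|^2&\ge c\nu-Z\nu^{0.9},& |\epsilon^\top b|+|\epsilon^\top Qb|&\le Z(\nu^{0.35}+\rho)\|b\|.\end{aligned} \tag{B.11}$$

**Step 5: Proof of (3.15).** Define $R=Z^2(U^{0.95}+\rho\,U^{0.6})$. By Young's inequality, for each $\eta'>0$,

$$R\le\eta'U+C_{\eta'}Z^{40}r_n. \tag{B.12}$$

Since $\|b\|\le\|\Delta\|+\|H\epsilon\|\le2ZU^{0.6}$, (B.11) gives

$$\begin{gathered}|\epsilon^\top b|+|\epsilon^\top Qb|\le2R,\qquad |\epsilon^\top H^\circ\epsilon|\le R,\\ \|(H-H_0)\epsilon\|^2\le R,\qquad \|\Pi\epsilon\|^2\ge c\nu-R.\end{gathered} \tag{B.13}$$

Now $b-H_0\epsilon=\Delta+(H-H_0)\epsilon$, so (B.2) and (B.13) imply $c\nu\le8\|\Delta\|^2+13R$. Thus $U\le C(\|\Delta\|^2+R)$. Taking $\eta'$ small in (B.12), we obtain

$$U\le C\|\Delta\|^2+CZ^{40}r_n. \tag{B.14}$$

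This proves (3.15).

**Step 6: Conclusion.** By (B.1), (B.12) and (B.13),

$$\big|n\,\mathrm{CV}-\|\epsilon\|^2-\|\Delta\|^2\big|\le\Big(6\eta'+\frac C{\log n}\Big)U+6C_{\eta'}Z^{40}r_n .$$

Substitute (B.14) and choose $\eta'$ sufficiently small. This gives (3.14) for large $n$, with $Z_n=C_\eta Z^{40}$. Since $\|Z\|_6\le C$, the variables $Z_n$ are bounded in probability, uniformly in $g$.

Finally, apply (3.14) to $(\hat h,\hat p)$ and to an arbitrary competitor. This gives

$$(1-\eta)\,\mathrm{ASE}(\hat h,\hat p)\le(1+\eta)\inf_{\mathcal S}\mathrm{ASE}+(2Z_nr_n+1)/n .$$

Since $\eta$ is arbitrary, (3.16) follows.

## Appendix C. Proof of Theorem 3.1

We continue to work on $\mathcal E_n$, and write $\hat\nu$ for the value of $\nu$ at $(\hat h,\hat p)$.

**Step 1: Bounds for ASE.** In each case we apply (3.16) with a suitable competitor.

If $g\in\mathcal G$, take $(h,p)=(\infty,m_n-1)$, with $m_n$ as at (3.17). Then $H$ is an orthogonal projection of rank $m_n$, and Taylor's theorem gives $\|b\|\le1$. By (B.9),

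$$\|\Delta\|^2=\|b\|^2+\epsilon^\top H\epsilon\le1+\sigma^2m_n+O_p(m_n^{1/2}).$$

Since $m_n\sim k_n\to\infty$, the assertions about ASE in part (i) follow. By (3.15), with probability tending to 1 uniformly in $g\in\mathcal G$,

$$\hat\nu\le Ck_n\ \text{ if }K\text{ is normal},\qquad \hat\nu\le(\log n)^2\ \text{ if }K=K_s. \tag{C.1}$$

If $g$ is a polynomial of degree $p_0$, take $(\infty,p_0)$. Then $b=0$ and $\|\Delta\|^2=O_p(1)$. In cases (a) and (b) it follows that $\mathrm{ASE}(\hat h,\hat p)=O_p(n^{-1})$, and then (3.15) gives $\hat\nu=O_p(1)$. In particular $\hat p+\hat h^{-1}=O_p(1)$.

If $g$ is Hölder of order $\alpha$, take $p=\lceil\alpha\rceil-1$ and $h\asymp n^{-1/(2\alpha+1)}$. The Taylor remainder about $x$ is at most $C|u-x|^\alpha$, and on $\mathcal E_n$,

$$\sum_jw_j(x)|X_j-x|^{2\alpha}\le Cnh^{2\alpha+1}.$$

By (3.3), (3.4) and (3.7), $E(\|\Delta\|^2\mid\mathcal X)\le C(nh^{2\alpha}+h^{-1})$. This proves part (iv).

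**Step 2: From ASE to ISE.** The result is (C.3). Let $g\in\mathcal G$; this includes any fixed polynomial, for suitable $B_1$ and $B_2$. We may assume (C.1). By (3.9) we may also assume that $\max_j|Y_j|\le n^{1/10}$.

For each $x\in\mathcal I$ we define two intervals $J_x\subseteq J_x^+$, with $|J_x|\ge a/2$.

For the normal kernel, let $J_x=[x-a/2,x+a/2]\cap\mathcal I$ and $J_x^+=\mathcal I$. The weights on $J_x$ are at least $e^{-m/8}$. By (A.3), $\sup_{J_x^+}|q|\le e^{3\nu}\sup_{J_x}|q|$ for $q\in\mathcal P_p$.

For $K_s$, let

$$J_x=\{u\in\mathcal I:|u-x|\le h(1-\tfrac12m^{-2})\},\qquad J_x^+=\{u\in\mathcal I:|u-x|\le h+n^{-3/4}\}.$$

The weights on $J_x$ are at least $(2m^2)^{-s}$. Both intervals equal $\mathcal I$ if $h\ge2$, and otherwise every point of $J_x^+$ is within $Cm^{-2}|J_x|$ of $J_x$. So (A.3) gives $\sup_{J_x^+}|q|\le C\sup_{J_x}|q|$.

For either kernel, (A.1), (A.4) and (C.1) now imply that, uniformly in $x$,

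$$\sup_{J_x^+}q^2\le n^{-1+o(1)}\sum_jw_j(x)q(X_j)^2\quad(q\in\mathcal P_p). \tag{C.2}$$

Since $\hat q_x$ is a weighted projection of the data, it follows that $\sup_{J_x^+}|\hat q_x|\le n^{1/10+o(1)}$.

Let $|x-y|\le n^{-3/4}$, and put $q=\hat q_x-\hat q_y$ and $J=J_x^+\cap J_y^+$. The interval $J$ has length at least $a$. It contains $x$, $y$ and every design point having positive weight in either fit. The two sets of normal equations give

$$\sum_jw_j(x)q(X_j)^2=\sum_j\{w_j(x)-w_j(y)\}\{Y_j-\hat q_y(X_j)\}q(X_j).$$

Also $\sum_j|w_j(x)-w_j(y)|\le C\nu n^{1/4}$. For $K_0$ this follows from the definition of $\mathcal E_n$, and for the other kernels from Lipschitz continuity and $h^{-1}\le\nu$. Hence (C.2) yields

$$\sup_J|q|\le n^{-3/4+1/10+o(1)}.$$

By (A.2), $|\hat q_y(x)-\hat q_y(y)|$ satisfies the same bound. Since $g$ is Lipschitz, $\hat g-g$ varies by at most $n^{-3/5}$ on any interval of length $n^{-3/4}$.

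Partition $\mathcal I$ into $\lceil n^{3/4}\rceil$ equal intervals. Then $\hat g-g$ is within $n^{-3/5}$ of a function that is constant on each of them. On $\mathcal E_n$, the empirical and $L^2(f)$ norms of such a function agree up to a factor $1+o(1)$. Therefore

$$\mathrm{ISE}^{1/2}=\{1+o(1)\}\,\mathrm{ASE}^{1/2}+O(n^{-3/5}). \tag{C.3}$$

This proves the assertions about ISE in parts (i) and (iii).

**Step 3: Uniform error for the normal kernel.** Fix $x\in\mathcal I$, and let $z$ be complex with $|z-x|\le r\equiv1/(3\hat\nu^2)$. Then $w_j(z)=w_j(x)e^{\zeta_j}$ with $|\zeta_j|\le\frac12$. Thus $\operatorname{Re}w_j(z)\ge w_j(x)/2$ and $|w_j(z)|\le2w_j(x)$.

The normal equations with weights $w_j(z)$ therefore have a unique solution $\hat q_z$, which is holomorphic in $z$. Testing them against the complex conjugate of $\hat q_z$ gives

$$\sum_jw_j(x)|\hat q_z(X_j)|^2\le16\sum_jw_j(x)Y_j^2.$$

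By (C.2), applied to real and imaginary parts, and (A.3), we have $|\hat q_z(z)|\le n^{1/10+o(1)}$. By (3.11), $g$ extends holomorphically to the disc and is bounded there by a constant. So $\hat g-g$ has a holomorphic extension to the disc that is bounded by $n$.

Let $k=\lceil3\log_2n\rceil$. By Cauchy's estimates, the Taylor polynomial of $\hat g-g$ about $x$, of degree $k-1$, has error at most $2n^{-2}$ on $[x-r/2,x+r/2]\cap\mathcal I$. Applying (A.1) to this polynomial gives

$$\{\hat g(x)-g(x)\}^2\le Ck^2(\hat\nu^2\,\mathrm{ISE}+n^{-4}).$$

The right side does not depend on $x$ and is $O_p\{n^{-1}(\log n)^5\}$. This completes part (i).

**Step 4: Polynomial $g$ and the normal kernel.** Since $\hat\nu=O_p(1)$, it suffices to consider $p\le T$ and $t=1/(2h^2)\le T^2$ for an arbitrary fixed $T$. For $x\in\mathbb R$, let $q_{x,t}\in\mathcal P_p$ minimise

$$\int_{\mathcal I}\{g(u)-q(u)\}^2e^{-t(u-x)^2}f(u)\,du,$$

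and put $g_{t,p}(x)=q_{x,t}(x)$.

For $x\in\mathcal I$, the coefficients of $e^{-t(u-x)^2}$, as a power series in $u$, are dominated by the summable coefficients of $\exp\{T^2(u+1)^2\}$. The averages $n^{-1}\sum_jX_j^l$ and $n^{-1}\sum_jX_j^lY_j$ have standard deviations at most $Cn^{-1/2}$, uniformly in $l$. So, in the basis $1,u,\ldots,u^p$, the averaged normal equations have entries within $O_p(n^{-1/2})$ of their expectations, uniformly in $(x,t)$. The expected moment matrix is continuous and positive definite on this compact set. Hence

$$\sup_{x\in\mathcal I,\ 0\le t\le T^2}|\hat g(x)-g_{t,p}(x)|=O_p(n^{-1/2}). \tag{C.4}$$

Suppose that $p<p_0$. For each real $x$, the nonzero polynomial $g-q_{x,t}$ is orthogonal to $\mathcal P_p$ with respect to a positive weight, and so has at least $p+1$ zeros in $\mathcal I$. Thus $q_{x,t}$ interpolates $g$ at $p+1$ points of $\mathcal I$. Newton's interpolation formula then gives $|g_{t,p}(x)|\le C(1+|x|)^p$ for all real $x$.

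Now $g_{t,p}$ is real analytic on $\mathbb R$, and $g$ has degree greater than $p$. They therefore cannot coincide on $\mathcal I$. By continuity, $\int(g_{t,p}-g)^2f$ is bounded away from zero for $0\le t\le T^2$. Since $\mathrm{ISE}(\hat h,\hat p)\to0$ in probability, (C.4) implies that $P(\hat p<p_0)\to0$.

For $p\ge p_0$ we have $g_{t,p}=g$, and so (C.4) completes part (iii).

**Step 5: The lower bound.** Let $k=\lfloor(1-\eta/2)k_n\rfloor$, and let $q_1,\ldots,q_k$ be an orthonormal basis of $\mathcal P_{k-1}$ in $L^2(f)$. Consider the prior $g=\sum_l\theta_lq_l$, where the $\theta_l$ are independent $N(0,n^{-1}\log n)$.

With prior probability tending to 1, $\|\theta\|^2\le2kn^{-1}\log n$. In that event (A.1) gives $\sup_{\mathcal I}|g|\le n^{-1/2+o(1)}$. By (A.3) and Cauchy's estimate, $|g^{(j)}|\le j!\,e^{2k}\sup_{\mathcal I}|g|$ on $\mathcal I$. So, for $j<k$,

$$\frac{\sup_{\mathcal I}|g^{(j)}|}{B_2^j(j!)^\beta}\le C^k(k!)^{1-\beta}\,n^{-1/2+o(1)}=n^{-\eta/4+o(1)} .$$

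Higher derivatives vanish. Hence $\mathcal G$ has prior probability tending to 1.

By (A.4), the matrix $n^{-1}\sum_iq_l(X_i)q_{l'}(X_i)$ equals $I+o(1)$ in operator norm. The posterior distribution of $\theta$ is therefore normal, and all eigenvalues of its covariance matrix equal $\{1+o(1)\}\sigma^2/n$.

Given any estimator, project it on $\mathcal P_{k-1}$ in the norm that defines the loss, and let $\tilde\theta$ be the coefficient vector of the projection. For either ASE or ISE, the loss is at least $\{1+o(1)\}\|\tilde\theta-\theta\|^2$. By Anderson's inequality, a normal distribution gives greatest probability to a ball of fixed radius when the ball is centred at the mean. The posterior probability that the loss is at most $(1-\eta)d_n$ is thus no greater than

$$P\big[\chi_k^2\le\{1+o(1)\}(1-\eta)k_n\big],$$

which tends to zero because $k\sim(1-\eta/2)k_n$. Averaging over the data, and discarding the vanishing probabilities that $g\notin\mathcal G$ or that $\mathcal E_n$ fails, proves part (ii).
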